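# LE CAM DISTANCE BETWEEN MIXED POISSON PROCESSES AND THEIR RANDOM INTENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $n$ mixed Poisson processes observed on $[0,T]$ are as informative as their unobserved intensities. For mixing densities with Hölder regularity $\beta$ relative to a reference law, the Le Cam distance between the two experiments has exact order $1\wedge\sqrt n\,T^{-\beta/2}$ if $\beta\le2$, and $1\wedge n^{5/(4\beta+2)}T^{-1}$ if $\beta\ge2$. The same holds for mixed compound Poisson processes, binomial mixtures and regular models with one random effect. An explicit simulation method attains this order without knowing $\beta$. At the critical observation time, we compute the limit of the distance on Sobolev balls.

**Keywords.** Mixed Poisson process. Random effects. Asymptotic equivalence. Adaptive estimators. Pinsker constant.

**AMS Classification.** 62B15 - 62G07 - 62M09.

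## 1. INTRODUCTION

Let $N_1,\dots,N_n$ be Poisson processes of rate one and $C_1,\dots,C_n$ positive variables with unknown density $f$, all independent. Subject $j$ produces the mixed Poisson process $N_j(C_jt)$, observed for $t\le T$. When $T$ is large, it is usual to estimate each $C_j$ and then proceed as if the $C_j$ had been observed. We ask how large $T$ must be for no information on $f$ to be lost, whatever the statistical question.

Existing answers concern particular losses. Comte and Genon-Catalot (2013) apply a density estimator to the variables $N_j(C_jT)/T$. For regularity $\beta$, they recover the rate of direct observation when $T\ge n^{(2\beta+5)/(4\beta+2)}$. Shorter times are now known to suffice for estimation. Fathallah (2026) obtains the rate $n^{-4/5}$ from $T=n^{2/5}$. For binomial mixtures with $T$ trials, Lee and Kennedy (2026) prove that the direct pointwise rate is reached at $T\asymp n^{2/(2\beta+1)}$. As for comparisons of experiments, Liese *et al.* (2019) approximate a Rasch mixture by a Gaussian model. To our knowledge, the distance to direct observation of the random effects has not been determined.

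In Section 2, we assume that $e^{-C_j}$ has a positive $\beta$-Hölder density on $[0,1]$. We prove that, for all $n\ge2$ and $T\ge1$, this distance lies between two constant multiples of

$$
\delta_{n,T}(\beta)=\begin{cases}1\wedge \sqrt n\,T^{-\beta/2},&0<\beta\le2,\\[2pt] 1\wedge n^{5/(4\beta+2)}\,T^{-1},&\beta\ge2\end{cases}\tag{1}
$$

(Theorems 2.1 and 2.2). Equivalence therefore requires a longer time than optimal estimation, for every $\beta$. For $\beta>2$, it nevertheless occurs well below $T=\sqrt n$, a barrier for methods that convert the subjects separately (Corollary 2.2). The proof uses only two properties of the model. It covers mixed compound Poisson processes and some other mixed Lévy processes, two directions left open by Comte and Genon-Catalot.

Section 3 treats the critical time $T\sim\tau n^{5/(4\beta+2)}$ for mixed Poisson processes. On Sobolev balls, the distance converges to $2\Phi(\sigma/2\tau)-1$, where $\Phi$ is the standard normal distribution function and $\sigma$ is explicit (Theorem 3.1).

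Section 4 contains concluding remarks, Section 5 the proofs, and Section 6 the auxiliary results.

## 2. DISTANCE FOR GENERAL $n$ AND $T$

### 2.1. Preliminaries.

We place the random effect on $[0,1]$. A subject has an effect $U$ with density $g$ and produces a record $X$. The law $Q_u$ of $X$ given $U=u$ is known and depends on $T\ge1$. Set $\mathbb Q_g=\int Q_ug(u)du$ and $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

Records can be simulated from effects. Hence the Le Cam distance between observing $n$ records and observing $n$ effects, for $g$ in a class $\Sigma$, is

$$
\Delta_{n,T}(\Sigma)=\inf_{\mathsf K}\sup_{g\in\Sigma}d_{TV}\big(\mathsf K\mathbb Q_g^{\otimes n},g^{\otimes n}\big),
$$

where $\mathsf K$ runs over Markov kernels (see Le Cam (1986)).

For $L>1$, let $\Sigma(\beta,L)$ be the set of densities $g\ge1/L$ whose derivatives of orders $0,\dots,j=\lceil\beta\rceil-1$ are bounded by $L$, with $|g^{(j)}(u)-g^{(j)}(v)|\le L|u-v|^{\beta-j}$. We write $\|\cdot\|$ for the $\mathbb L^2$-norm and $\|w\|_{(j)}^2=\sum_{i\le j}\|w^{(i)}\|^2$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ do not depend on $n$, $T$ or $g$.

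For a positive density $\pi$, a *$\pi$-draw* is a variable simulated from the posterior law of $U$ given $X$ under the prior $\pi$. Let $U'$ denote the draw for the uniform prior. Our assumptions, with a constant $A$, are the following.

**(H1)** Possibly after replacing $X$ by a randomized function of $X$, for almost every $u$,
$$|\mathbb E(U'-u\mid U=u)|+\mathbb E((U'-u)^2\mid U=u)\le A/T.$$

**(H2)** On a fixed interval $J\subset[0,1]$, $\ d_{TV}(Q_u,Q_v)\le A\sqrt T|u-v|$.

Assumption (H1) gives the upper bound. Assumption (H2), which holds when the Fisher information is $O(T)$ on $J$, gives the lower bound.

**Proposition 2.1.** *Let $Z$ be a nonzero subordinator, independent of $C$, with $\mathbb Ee^{sZ(1)}<\infty$ for some $s>0$. Let $U=e^{-C}$. If the record contains $Z(CT)$, then (H1) holds. If $Z$ is compound Poisson and the record is a function of $(Z(Ct),t\le T)$, then (H2) holds.*

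Here $f(c)=e^{-c}g(e^{-c})$. In insurance terms, both assumptions hold whether one observes the claim history, the claim number or only the total claim amount. They also hold for a mixed Gamma process observed at time $T$, whose Fisher information is locally $O(T)$.

For binomial records $X\sim\mathrm{Bin}(T,U)$, the draw $U'$ is $\mathrm{Beta}(X+1,T-X+1)$. Its first two moments give (H1), and (H2) holds on $[1/4,3/4]$. The next statement covers models with no conjugate structure, under classical likelihood conditions.

**Proposition 2.2.** *Let $C\in[0,1]$ and $U=F_0(C)$, where $F_0$ has density $f_0(c)=6c(1-c)$. Suppose that the records have positive densities, with a log-likelihood $\lambda(c)$ of class $\mathcal C^3$, and that $\mathbb E_c\lambda'(c)=0$. Suppose that, for a positive $\mathcal C^1$ function $I$, the variables*
$$T^{-1/2}\lambda'(c),\qquad T^{-1/2}(\lambda''(c)+TI(c)),\qquad T^{-1}\sup|\lambda'''|$$
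*are bounded in $\mathbb L^8(\mathbb P_c)$, and that some estimator satisfies $\mathbb P_c(\sqrt T|\hat C-c|\ge y)\le Ke^{-y/K}$ for $y>0$, all uniformly in $c$ and $T$. Then (H1) and (H2) hold.*

### 2.2. Simulation of the random effects.

In this subsection we assume (H1), and $X$ is the possibly reduced record that satisfies it.

#### 2.2.1. Posterior draws.

Posterior draws are known in psychometrics as plausible values (Mislevy (1991)). Marsman *et al.* (2016) prove consistency of their marginal law. We need to know how the error depends on the prior. Let $P_\pi w(u)$ be the expectation of $w$ at a $\pi$-draw, given $U=u$, and set $P=P_1$.

**Proposition 2.3.** *Let $\pi\in\Sigma(2,L)$. Then $\|P_\pi w-w\|\lesssim\|w\|_{(2)}/T$. When $U$ has density $g$, the density $g^*$ of a $\pi$-draw satisfies*
$$\|g^*-g\|\lesssim \|g-\pi\|_{(2)}/T\quad\text{if }g\in\Sigma(2,L),\tag{2}$$
$$\|g^*-g\|\lesssim T^{-\beta/2}\quad\text{if }g\in\Sigma(\beta,L),\ \beta\le2.\tag{3}$$

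By (2), the prior should estimate $g$ together with two derivatives.

#### 2.2.2. Projection estimators and model selection.

Fix an integer $d\ge3$. Let $S_\ell$ be the space of splines of degree $d$ on $\ell$ equal subintervals of $[0,1]$. By Proposition 2.3 and (17), there is $\kappa_0$ such that
$$\langle Ps,s\rangle\ge\|s\|^2/2\qquad\text{for }s\in S_\ell,\quad \kappa_0\ell^2\le T.\tag{4}$$
From $m$ records, simulate $U'_1,\dots,U'_m$ and set
$$\tilde g_\ell=\arg\min_{s\in S_\ell}\Big\{\langle Ps,s\rangle-\frac2m\sum_{j=1}^ms(U_j')\Big\},\qquad \ell\in\mathcal M=\{\ell\ge1:\ \ell^5\le m,\ \kappa_0\ell^2\le T\}.$$
Following Lepski (1991), let $\hat\ell$ be the least $\ell\in\mathcal M$ such that $\|\tilde g_{\ell'}-\tilde g_\ell\|_{(2)}\le\kappa\sqrt{\ell'^5/m}$ for all $\ell'\ge\ell$ in $\mathcal M$. Let $\hat g$ be the $\|\cdot\|_{(2)}$-projection of $\tilde g_{\hat\ell}$ on the closed convex set $\Sigma(2,L)$. Take $\hat g=1$ if $\mathcal M$ is empty.

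**Proposition 2.4.** *There is $\kappa=\kappa(A,L,d)$ such that, for $2<\beta\le d$ and $T\ge\kappa_0m^{2/(2\beta+1)}$,*
$$\sup_{g\in\Sigma(\beta,L)}\mathbb E\|\hat g-g\|_{(2)}^2\lesssim m^{5/(2\beta+1)}/m.$$

We use the two halves of the sample in turn, as in the globalization argument of Nussbaum (1996).

1. Compute $\hat g_1$ from the first half. For each subject of the second half, let $U_j^*$ be a $\hat g_1$-draw.
2. Simulate new records from these $U_j^*$ and compute $\hat g_2$ from them. For each subject of the first half, let $U_j^*$ be a $\hat g_2$-draw.

**Theorem 2.1.** *Under (H1), for $0<\beta\le d$, $n\ge2$ and $T\ge1$,*
$$\sup_{g\in\Sigma(\beta,L)}d_{TV}\big(\mathrm{Law}(U_1^*,\dots,U_n^*),\,g^{\otimes n}\big)\lesssim\delta_{n,T}(\beta).$$

The method does not use $\beta$. Any test or confidence set designed for the true effects can be applied to the $U_j^*$. Its level, power or coverage then changes by $O(\delta_{n,T}(\beta))$.

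### 2.3. Lower bound.

**Theorem 2.2.** *Under (H2), $\Delta_{n,T}(\Sigma(\beta,L))\gtrsim\delta_{n,T}(\beta)$ for $\beta>0$, $n\ge1$ and $T\ge1$.*

Like Ray and Schmidt-Hieber (2018) and Axelrod *et al.* (2024), we compare Bayes risks under a product prior. The difficulty is that each coordinate loses only a small fraction of its information. Lemma 5.1 adds up these losses without a normal approximation, so it remains sharp however small the distance is.

**Corollary 2.1.** *Under (H1) and (H2), $\Delta_{n,T}(\Sigma(\beta,L))\asymp\delta_{n,T}(\beta)$. The experiments are asymptotically equivalent if and only if $T/n^{1/\beta}\to\infty$ when $\beta\le2$, and $T/n^{5/(4\beta+2)}\to\infty$ when $\beta\ge2$.*

The risk bound in Proposition 4.2 of Comte and Genon-Catalot (2013) contains a remainder of order $\ell^5/T^2$. For $\beta\ge2$ and $\ell=n^{1/(2\beta+1)}$, this quantity, when at most one, is the order of the squared Le Cam distance. Their bound needs it to be below $n^{-2\beta/(2\beta+1)}$. Equivalence only needs it to vanish, provided that the subjects are pooled.

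**Corollary 2.2.** *Under (H1) and (H2), the best error achievable by applying a common kernel to each record independently has order $1\wedge\sqrt n\,T^{-(\beta\wedge2)/2}$.*

Indeed, the draws $U_j'$ achieve this by (3) and (14). The converse follows from Theorem 2.2 with $n=1$ and (15).

## 3. EXACT DISTANCE FOR CRITICAL $T$

We return to mixed Poisson processes, for which $X=N(CT)$ is sufficient. Let $p$ be the density of $2\sqrt C$, and $p_0$ this density when $C$ is standard exponential. Fix $0<x_0<x_1$, $D=x_1-x_0$, $R>0$ and an integer $\beta\ge3$.

Let $\mathcal W$ be the set of mixing laws such that $p\ge p_0/2$ and
$$v=2(\sqrt p-\sqrt{p_0})$$
belongs to the Sobolev space $H^\beta(0,\infty)$, vanishes outside $[x_0,x_1]$, and satisfies $\|v^{(\beta)}\|^2\le R$.

**Proposition 3.1.** *If $T\asymp n^{5/(4\beta+2)}$, the $n$ counts are asymptotically equivalent on $\mathcal W$ to the observation of*
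$$dY(x)=\Big(v(x)+\frac{v''(x)}{2T}\Big)dx+\frac{dW(x)}{\sqrt n},\qquad x\in[x_0,x_1],\tag{5}$$
*where $W$ is a Brownian motion.*

**Theorem 3.1.** *If $n\to\infty$ and $T/n^{5/(4\beta+2)}\to\tau\in[0,\infty]$, then*
$$\Delta_{n,T}(\mathcal W)\longrightarrow2\Phi\Big(\frac{\sigma}{2\tau}\Big)-1,\qquad
\sigma^2=\frac{D(\beta-2)}{10\pi(\beta+3)}\left(\frac{\pi R(\beta+3)(2\beta+1)}{2D(\beta-2)}\right)^{5/(2\beta+1)}.$$

The proof identifies $\sigma^2/\tau^2$ as the limit of $n/(4T^2)$ times the risk of Pinsker (1980) for estimating $v''$ from $n/2$ direct observations. The sample is halved because changing the scale of a standard Gaussian carries twice the Fisher information of changing its mean.

## 4. CONCLUDING REMARKS

The order of the distance is the same in all models satisfying (H1) and (H2). Below regularity two, it is set by oscillations too fine for the records to resolve. Above regularity two, it is set by the error in estimating the second derivative of the mixing density.

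The following cases are not covered.

- Our densities are bounded above and below relative to a reference law. Unknown tails or zeros may change the threshold.
- The exact limit is proved only for Poisson records and the class $\mathcal W$.
- We have not treated vector-valued random effects.

## 5. PROOFS

### 5.1. Proof of Proposition 2.1.

Rescale so that $\mathbb EZ(1)=1$. We may assume that $T$ is large. Let $\phi(s)=-\log\mathbb Ee^{-sZ(1)}$. Let $O$ be an independent variable with Laplace transform $\phi(s)/s$, that is, the stationary overshoot. We use the reduced record $Y=Z(CT)+O$.

With $\tau_y=\inf\{t:Z(t)>y\}$,
$$dt\,\mathbb P(Z(t)+O\in dy)=dy\,\mathbb P(\tau_y\in dt),$$
since both sides integrate $e^{-qt-sy}$ to $\phi(s)/[s(q+\phi(s))]$. When $U$ is uniform, $C$ is standard exponential, so
$$\mathbb E(U'^k\mid Y=y)=\mathbb Ee^{-(k+1)\tau_y/T}\big/\mathbb Ee^{-\tau_y/T}.$$

For $j=1,2,3$, let $s_j=j/T+O(T^{-2})$ solve $\log\mathbb Ee^{s_jZ(1)}=j/T$. The exponential change of measure with parameter $s_j$ gives
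$$\mathbb Ee^{-j\tau_y/T}=e^{-s_jy}\,\widetilde{\mathbb E}e^{-s_j(Z(\tau_y)-y)}=e^{-s_jy}(1+O(1/T)),$$
uniformly in $y$. Indeed, the overshoot is at most that of the random walk $(Z(i))_{i\ge1}$, whose mean is bounded by Lorden's inequality. Thus, for $k=1,2$ and uniformly in $c$,
$$\mathbb E(U'^k\mid C=c)=(1+O(1/T))\,e^{-cT\phi(s_{k+1}-s_1)}=(1+O(1/T))\,e^{-c(k+O(1/T))}=e^{-kc}+O(1/T).$$
This implies (H1).

If $Z$ is compound Poisson with jump rate $b$, the number of jumps is sufficient for $c$. The path laws for $c$ and $c'$ are therefore within $\sqrt{bT}\,|\sqrt c-\sqrt{c'}|$ in total variation. This gives (H2) on $[1/4,3/4]$. $\square$

### 5.2. Proof of Proposition 2.2.

Assumption (H2) on $[1/4,3/4]$ follows from $\mathbb E_c|\lambda'(c)|\lesssim\sqrt T$.

Write $U'=F_0(C')$ and $V=\{c'\in[0,1]:|c'-c|\le T^{-1/2}\}$. The variable $\sup_V|\lambda-\lambda(c)|$ is bounded in $\mathbb L^8$, and
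$$f_0(c')\lesssim\sqrt T\,F_0(V)\,(1+\sqrt T|c'-c|).$$
We use the testing argument of Schwartz (1965). Let $y\ge1$. Outside an event of probability $O(y^{-8})$, we have $\sup_V|\lambda-\lambda(c)|\le y/(4K)$ and $\sqrt T|\hat C-c|\le y/2$. The posterior mass of $\{\sqrt T|c'-c|>y\}$ is then at most
$$\frac{e^{y/(4K)}}{F_0(V)}\int_{\sqrt T|c'-c|>y}e^{\lambda(c')-\lambda(c)}\mathbf 1_{\{|\hat C-c'|\ge|c'-c|/2\}}f_0(c')\,dc'.$$
This has expectation $\lesssim e^{y/(4K)}\int_y^\infty(1+z)e^{-z/(2K)}dz\lesssim y^{-8}$. Hence $\sqrt T(C'-c)$ is bounded in $\mathbb L^6(\mathbb P_c)$, which gives the second moment in (H1).

Set $\rho=f_0/I$. Integration by parts in the posterior law yields
$$\mathbb E(\rho(C')\lambda'(C')\mid X)=-\mathbb E\Big(\frac{(\rho f_0)'}{f_0}(C')\,\Big|\,X\Big)=O(1).$$
By Taylor's formula and Hölder's inequality, $\lambda'(C')=\lambda'(c)-TI(c)(C'-c)+r$, with $r$ bounded in $\mathbb L^2$. In particular, $\mathbb E_c[(\rho(C')-\rho(c))\lambda'(C')]=O(1)$. Combining these facts gives $Tf_0(c)\mathbb E_c(C'-c)=O(1)$. Since $U'-U=f_0(c)(C'-c)+O((C'-c)^2)$, (H1) follows. $\square$

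### 5.3. Proof of Proposition 2.3.

Let $U^*$ be a $\pi$-draw. Given $X$, its law is that of $U'$ reweighted by $\pi$. As $1/L\le\pi\le L$ and $\pi$ is $L$-Lipschitz, for every $u$,
$$\mathbb E((U^*-u)^2\mid X)\le L^2\,\mathbb E((U'-u)^2\mid X),$$
$$|\mathbb E(U^*-U'\mid X)|=\frac{|\mathrm{Cov}(U',\pi(U')\mid X)|}{\mathbb E(\pi(U')\mid X)}\le L^2\,\mathbb E((U'-u)^2\mid X).$$
So $U^*$ satisfies (H1) with another constant. By (16),
$$|P_\pi w-w|\lesssim\big(|w'|+(w'')^\star\big)/T,$$
which proves the first assertion.

Under the prior $\pi$, the pair $(U,U^*)$ is exchangeable. Therefore $g^*=\pi P_\pi(g/\pi)$, that is,
$$g^*-g=\pi\,(P_\pi w-w),\qquad w=(g-\pi)/\pi.$$
Since $\|w\|_{(2)}\lesssim\|g-\pi\|_{(2)}$, we get (2).

For (3), $w$ has bounded $\beta$-Hölder norm. Its Taylor remainder contributes $O(\mathbb E(|U^*-u|^\beta\mid U=u))=O(T^{-\beta/2})$. The linear term, present if $\beta>1$, contributes $O(1/T)$. $\square$

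### 5.4. Proof of Proposition 2.4.

The $U_j'$ have density $Pg\le L$, and $P$ is a self-adjoint contraction of $\mathbb L^2$. Set
$$\nu_m(s)=\frac1m\sum_js(U_j')-\langle Pg,s\rangle,\qquad Z_\ell=\sup_{s\in S_\ell,\ \|s\|=1}|\nu_m(s)|.$$
For any $g_\ell\in S_\ell$, the normal equations read $\langle P(\tilde g_\ell-g_\ell),s\rangle=\nu_m(s)+\langle P(g-g_\ell),s\rangle$. By (4),
$$\|\tilde g_\ell-g_\ell\|\le2Z_\ell+2\|g-g_\ell\|.\tag{6}$$

The unit sphere of $S_\ell$ has a $1/2$-net with at most $5^{\ell+d}$ points. On this sphere, $\mathrm{Var}\,s(U_1')\le L$ and $\|s\|_\infty\lesssim\sqrt\ell$. Since $\ell\le\sqrt m$, Bernstein's inequality gives, for a large constant $K_1$,
$$\mathbb P\big(Z_\ell>K_1\sqrt{\ell/m}\big)\le e^{-\ell}.\tag{7}$$

Let $\ell_*=\lfloor m^{1/(2\beta+1)}\rfloor$, which belongs to $\mathcal M$. By (6), (7), (17) and (18), outside an event of probability at most $2e^{-\ell_*}$,
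$$\|\tilde g_\ell-g\|_{(2)}\le K_2\sqrt{\ell^5/m}\qquad\text{for all }\ell\ge\ell_*\text{ in }\mathcal M,$$
with $K_2=K_2(A,L,d)$. Take $\kappa=2K_2$. Then $\hat\ell\le\ell_*$, and
$$\|\hat g-g\|_{(2)}\le\|\tilde g_{\hat\ell}-g\|_{(2)}\le3K_2\sqrt{\ell_*^5/m}.$$
On the exceptional event, $\|\hat g-g\|_{(2)}$ is bounded. As $e^{-\ell_*}\lesssim1/m$, the result follows. $\square$

### 5.5. Proof of Theorem 2.1.

If $\beta>2$ and $T<\kappa_0n^{2/(2\beta+1)}$, then $\delta_{n,T}(\beta)\gtrsim1$ and there is nothing to prove. We exclude this case. Let $n_1,n_2\asymp n$ be the sizes of the two halves.

Given the first half and $\hat g_1$, the draws of step 1 are i.i.d. with a density $g^*$ such that $\chi^2(g^*,g)\le L\|g^*-g\|^2$. By (14), the joint law of the first $n_1$ records and these draws is within $O(\sqrt n\,\mathbb E\|g^*-g\|)$ of $\mathbb Q_g^{\otimes n_1}\otimes g^{\otimes n_2}$. This error is $O(\sqrt n\,T^{-\beta/2})$ for $\beta\le2$, by (3). It is $O(n^{5/(4\beta+2)}/T)$ for $\beta>2$, by (2) and Proposition 2.4.

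Step 2 is a Markov kernel acting only on the first $n_1$ records and the $n_2$ draws. If its input has law $\mathbb Q_g^{\otimes n_1}\otimes g^{\otimes n_2}$, the same argument puts its output within the same error of $g^{\otimes n}$. Markov kernels contract total variation, so the triangle inequality concludes the proof. $\square$

### 5.6. Proof of Theorem 2.2.

Take a smooth function $\psi$, compactly supported in $(0,1)$ and odd about $1/2$, with $|\psi|\le1$ and $\psi(y)=y-1/2$ on $[1/4,3/4]$. Divide $J$ into $k$ cells $[u_i,u_i+h)$, where $h=|J|/k$. Set $\psi_i(u)=\psi((u-u_i)/h)$ and
$$g_\theta=1+a\sum_{i=1}^k\theta_i\psi_i,\qquad\theta\in\{-1,1\}^k.$$
There is $a_0\in(0,1/2]$ such that $g_\theta\in\Sigma(\beta,L)$ whenever $0<a\le a_0k^{-\beta}$. Write $\Delta=\Delta_{n,T}(\Sigma(\beta,L))$.

**The bound $1\wedge\sqrt n\,T^{-\beta/2}$.** Let $\Psi=\sum_i\psi_i$, $g_+=1+a\Psi$ and $a=a_0k^{-\beta}\wedge n^{-1/2}$. By (15), $d_{TV}(g_+^{\otimes n},1^{\otimes n})\ge\kappa_1\sqrt n\,a$, with $\kappa_1>0$ independent of $k$.

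For uniform $U$, put $\bar\Psi=\mathbb E(\Psi(U)\mid X)$. By (H2), the function $u\mapsto\int\mathrm{sign}\,\bar\Psi\,dQ_u$ varies by at most $2A\sqrt Th$ on each cell. Since $\int\psi_i=0$,
$$\chi^2(\mathbb Q_{g_+},\mathbb Q_1)=a^2\,\mathbb E\bar\Psi^2\le a^2\,\mathbb E(\Psi(U)\,\mathrm{sign}\,\bar\Psi)\le2Aa^2\sqrt Th.$$
The triangle inequality and (14) give
$$2\Delta\ge\sqrt n\,a\,\big(\kappa_1-(A\sqrt Th)^{1/2}\big).$$
It remains to take $k=\lceil K\sqrt T\rceil$ with a large constant $K$.

**The bound $1\wedge n^{5/(4\beta+2)}/T$.** We need two lemmas. The first thresholds the information density, an idea from channel coding (Verdú and Han (1994)), with a threshold spread over a wide window.

**Lemma 5.1.** *Let $\gamma\in\mathbb R$ and $B\ge32\sqrt k$. There is a gain $G(q,\theta)\in[-1,1]$, defined for probabilities $q$ on $\{-1,1\}^k$ and depending only on $k,\gamma,B$, with the following property.*

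*Let $\theta_i\to\mathsf U_i\to\mathsf X_i$, $i\le k$, be independent Markov chains, where the $\theta_i$ are uniform signs. Set*
$$M_i=\mathbb E(\theta_i\mid\mathsf U_i),\quad \bar M_i=\mathbb E(\theta_i\mid\mathsf X_i),\quad \mathcal D=\sum_i\mathbb E(M_i-\bar M_i)^2,\quad\mu_0=\sum_i\mathbb E\log(1+\theta_i\bar M_i).$$
*The best expected gains $V_{\mathsf U}$ and $V_{\mathsf X}$, given $(\mathsf U_i)$ and $(\mathsf X_i)$ respectively, are attained by the posterior laws. They satisfy $V_{\mathsf U}\ge V_{\mathsf X}$, and*
$$V_{\mathsf U}-V_{\mathsf X}\ge\frac18\wedge\frac{\mathcal D}{32B}\qquad\text{if }|\mu_0-\gamma|\le B/8.$$

*Proof.* Let $\rho$ equal $0$ below $\gamma-B$, equal $1$ above $\gamma+B$, and be affine in between. Define
$$\varphi(x)=\int_0^x\rho(\log y)\,dy,\qquad H(q)=2^{-k}\sum_\theta\varphi(2^kq(\theta)),$$
$$G(q,\theta)=H(q)+\varphi'(2^kq(\theta))-\sum_{\theta'}q(\theta')\varphi'(2^kq(\theta')).$$
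Since $0\le\varphi(x)\le x\varphi'(x)\le x$, we have $|G|\le1$. By convexity of $H$, for any probability $q_0$ the sum $\sum_\theta q_0(\theta)G(q,\theta)$ is maximal at $q=q_0$, where it equals $H(q_0)$.

Let $V_i$ be the best gain given $\mathsf U_1,\dots,\mathsf U_i,\mathsf X_{i+1},\dots,\mathsf X_k$. Then
$$V_i=\mathbb E\frac{\varphi(\Lambda_i)}{\Lambda_i},\qquad\Lambda_i=\prod_{r\le i}(1+\theta_rM_r)\prod_{r>i}(1+\theta_r\bar M_r).$$
Both $V_i$ and the mutual information $\mu_i=\mathbb E\log\Lambda_i$ are nondecreasing in $i$.

The logarithm of each factor has mean in $[0,1]$. It has second moment at most $1$, because $\frac12\sum_\pm(1\pm x)\log^2(1\pm x)\le1$ on $[-1,1]$. Hence $\mathrm{Var}\log\Lambda_i\le k$. Also, $\varphi(x)/x=\int_0^1\rho(\log x+\log y)dy$ and $\rho$ is $1/(2B)$-Lipschitz. Thus
$$|V_i-\rho(\mu_i)|\le(1+\sqrt k)/(2B)\le1/32.$$

Assume $|\mu_0-\gamma|\le B/8$. If $\mu_k>\gamma+B/2$, then $V_k-V_0\ge3/4-9/16-1/16=1/8$.

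Otherwise, fix $i$ and let $\Lambda$ be the product $\Lambda_i$ with its $i$-th factor removed. By independence, $V_i=\mathbb EF(M_i)$ and $V_{i-1}=\mathbb EF(\bar M_i)$, where
$$F(x)=\frac12\sum_\pm\mathbb E\frac{\varphi((1\pm x)\Lambda)}{\Lambda}.$$
For $|x|<1$, the variable $\log\Lambda+\log(1+|x|)$ has variance at most $k$ and mean within $B/2+1$ of $\gamma$. Chebyshev's inequality gives, almost everywhere,
$$F''(x)\ge\frac{\mathbb P(|\log\Lambda+\log(1+|x|)-\gamma|<B)}{4B(1+|x|)}\ge\frac1{16B}.$$
As $\mathbb E(M_i\mid\mathsf X_i)=\bar M_i$, it follows that $V_i-V_{i-1}\ge\mathbb E(M_i-\bar M_i)^2/(32B)$. Sum over $i$. $\square$

Now let $\theta$ be uniform and let the effects have density $g_\theta$. The *label* of a subject is the index of its cell, or $0$ if it lies in no cell. The labels are independent of $\theta$. Given the labels, Lemma 5.1 applies to the effects $\mathsf U_i$ and records $\mathsf X_i$ of the $n_i$ subjects in cell $i$. Subjects with label $0$ carry no information on $\theta$.

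**Lemma 5.2.** *Given the labels, if $n_ia^2\le1$, then $\mathbb E(M_i-\bar M_i)^2\gtrsim n_ia^2\,(1\wedge k^2/T)$.*

*Proof.* Let $j$ run over the subjects of the cell, and set
$$y_j=\psi_i(U_j),\qquad\xi_j=\operatorname{artanh}(ay_j),\qquad\zeta_j=y_j-\mathbb E(y_j\mid X_j,\theta_i).$$
Bayes' formula gives $M_i=\tanh\sum_j\xi_j$. We have $|\xi_j|\le2a\le1$ and, by the symmetry of $\psi$, $|\mathbb E(\xi_j\mid\theta_i)|\le2a^2$. So $\Xi=\sum_{j'\ne j}\xi_{j'}$ satisfies $\mathbb E(\Xi^2\mid\theta_i)\le8$. Consequently, the function
$$\chi_{\theta_i}(y)=\mathbb E\big(\tanh(\operatorname{artanh}(ay)+\Xi)\mid\theta_i\big)$$
has derivative at least $\kappa_2a$ on $[-1,1]$, with $\kappa_2=1/(2\cosh^25)$. Therefore
$$\mathbb E(M_i\zeta_j)=\mathbb E\,\mathrm{Cov}(\chi_{\theta_i}(y_j),y_j\mid X_j,\theta_i)\ge\kappa_2a\,\mathbb E\zeta_j^2.$$
The $\zeta_j$ are orthogonal to each other and to $\bar M_i$. The Cauchy–Schwarz inequality, applied to $M_i-\bar M_i$ and $\sum_j\zeta_j$, gives
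$$\mathbb E(M_i-\bar M_i)^2\ge\kappa_2^2a^2\sum_j\mathbb E\zeta_j^2.$$

To bound $\mathbb E\zeta_j^2$, let $b$ be any function of one record, and put $r(y)=\int(\psi(y)-b)^2dQ_{u_i+hy}$. Let $s=\frac14\wedge(2A\sqrt Th)^{-1}$. For $y\in[1/4,1/2]$, (H2) shows that the record laws at $y$ and $y+s$ have common mass at least $1/2$. Hence $r(y)+r(y+s)\ge s^2/4$, and $\int_0^1r\ge s^2/32$. Since $g_\theta\ge1/2$, we get $\mathbb E\zeta_j^2\ge s^2/64\gtrsim1\wedge k^2/T$. $\square$

Choose $k=\lceil n^{1/(2\beta+1)}\rceil$ and $a=a_0k^{-\beta}$. Then $\alpha=\mathbb E(n_ia^2)$ lies in $[\alpha_0,1/4]$ for a constant $\alpha_0>0$, and $\mathbb E(n_ia^2)^2\le\alpha^2+a^2\alpha\le\alpha/2$. The variable $\sum_in_ia^2\mathbf 1_{\{n_ia^2\le1\}}$ is thus at most $k$ and has mean at least $k\alpha_0/2$. It is at least $k\alpha_0/4$ with probability at least $\alpha_0/4$. On this event, Lemma 5.2 gives
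$$\mathcal D\gtrsim k\,(1\wedge k^2/T).\tag{8}$$

The quantity $\mu_0$ depends on the labels. It has the form $\sum_i\iota_i(n_i)$, where the mutual informations $\iota_i$ are nondecreasing functions with values in $[0,1]$. Given $n_i$, any other $n_{i'}$ is binomial with $n-n_i$ trials. The terms are therefore nonpositively correlated, and $\mathrm{Var}\,\mu_0\le k$.

Take $\gamma=\mathbb E\mu_0$ and $B=32\sqrt{k/\alpha_0}$, so that $G$ does not depend on the labels. With probability at least $\alpha_0/8$, both (8) and $|\mu_0-\gamma|\le B/8$ hold. Averaging Lemma 5.1 over the labels gives
$$\mathbb E(V_{\mathsf U}-V_{\mathsf X})\gtrsim1\wedge k^{5/2}/T.$$

Finally, let $q(\mathbf u)$ be the posterior law of $\theta$ given effects $\mathbf u$. For the true effects $\mathbf U$, we have $\mathbb EG(q(\mathbf U),\theta)=\mathbb EV_{\mathsf U}$. For any vector $\mathbf U^*$ simulated from the records, $\mathbb EG(q(\mathbf U^*),\theta)\le\mathbb EV_{\mathsf X}$. Since $|G|\le1$, we conclude that $2\Delta\ge\mathbb E(V_{\mathsf U}-V_{\mathsf X})$. $\square$

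### 5.7. Proof of Proposition 3.1.

Put $\ell=\lfloor n^{1/(2\beta+1)}\rfloor$, so that $T\asymp\ell^{5/2}$ and $\sqrt n\asymp\ell^{\beta+1/2}$. On $\mathcal W$, the $\mathbb L^2$-distances between the functions $f$, $g$ or $v$ are equivalent, and $g$ is bounded in $H^\beta$.

**Local comparison.** Let $\pi\in\mathcal W$ be a known density of $C$, and suppose that $\|f-\pi\|\le K\ell^{-\beta}$. The function $w=f/\pi-1$ is bounded in $H^\beta$ and supported in $[c_0,c_1]$, where $c_i=x_i^2/4$. Interpolation gives $\|w\|_{(j)}\lesssim\ell^{j-\beta}$ for $j\le3$. Hence
$$\frac{\|w\|_{(2)}}T=O(n^{-1/2}),\qquad\frac{\|w\|_{(1)}}T+\frac{\|w\|_{(3)}}{T^{3/2}}=o(n^{-1/2}).\tag{9}$$
For fixed $K$, all the estimates below are uniform in $f$ and $\pi$.

We match quantiles, in the spirit of Shen and Louis (1998). Split $(0,\infty)$ into consecutive intervals $I_0,I_1,\dots$ with $\int_{I_k}\pi=\mathbb P_\pi(X=k)$, and write $k(c)=k$ on $I_k$. Given $X$, draw $C^*$ from $\pi$ restricted to $I_X$. No information is lost, because $X=k(C^*)$. Under $f$, the density of $C^*$ is $\pi(1+\bar w)$, where
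$$\bar w(c)=\mathbb E_\pi(w(C)\mid X=k(c)).$$

Let $\Pi$ be the distribution function of $\pi$ and $\Gamma_k$ a standard Gamma variable of shape $k$. Then
$$\mathbb P_\pi(X<k)=\mathbb E\,\Pi(\Gamma_k/T)=\Pi(k/T)+O(k/T^2).$$
Thus $k(c)=Tc+O(1)$ on $[c_0/2,2c_1]$. The posterior law given $X=k$ is $\mathrm{Gamma}(k+1,T+1)$ reweighted by $e^c\pi(c)$, a Lipschitz function bounded above and below. Given $X=k(c)$ with $c\in[c_0/2,2c_1]$, it follows that
$$\mathbb E_\pi(C-c)=O(T^{-1}),\quad\mathbb E_\pi(C-c)^2=\frac cT+O(T^{-3/2}),\quad\mathbb E_\pi|C-c|^3=O(T^{-3/2}).$$
By (16), on this interval,
$$\Big|\bar w-w-\frac{c\,w''}{2T}\Big|\lesssim\frac{|w'|}T+\frac{|w''|+(w''')^\star}{T^{3/2}}.\tag{10}$$
Outside it, monotonicity of $k(c)$ and Chebyshev's inequality bound the posterior mass of $[c_0,c_1]$ by $O(1/T)$. There, $|\bar w|\lesssim\|w\|_{(1)}/T$. By (9), the left side of (10) is $o(n^{-1/2})$ in $\mathbb L^2(\pi)$.

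Let $w_T$ be the moving average of $w$ over windows of length $1/T$. It satisfies $\|(w_T-w)''\|\le\|w'''\|/T$ and $\|w_T'''\|_\infty\lesssim\sqrt T$. Set
$$f^\dagger=f+\frac{(c\,\pi\,w_T')'}{2T}.$$
For large $n$, this is a density. The corresponding density of $e^{-C}$ is uniformly Lipschitz and at least $1/4$. The preceding estimates give $\chi^2(\pi(1+\bar w),f^\dagger)=o(1/n)$.

By (14) and Nussbaum's theorem, $m\asymp n$ counts are therefore asymptotically equivalent to white noise of level $m^{-1/2}$ with drift $2\sqrt{p^\dagger}$. Here $p^\dagger$ is $f^\dagger$ transported to the variable $x=2\sqrt c$. This change of variable is an isometry on square roots of densities.

Let $p_\pi$ and $v_\pi$ correspond to $\pi$. The operators $c\,\partial_c^2$ and $\partial_x^2$ differ by a first-order term. By (9), in $\mathbb L^2(dx)$,
$$2\sqrt{p^\dagger}=2\sqrt p+\frac{p_\pi\,\partial_x^2w}{2T\sqrt p}+o(n^{-1/2}).$$
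Moreover, $v-v_\pi=2\sqrt{p_\pi}(\sqrt{1+w}-1)$, so
$$(v-v_\pi)''=p_\pi\,\partial_x^2w/\sqrt p+O(|w|+|\partial_xw|).$$
After adding the known function $v_\pi''/(2T)-2\sqrt{p_0}$, the drift is $v+v''/(2T)+o(n^{-1/2})$. We thus have kernels in both directions, depending only on $\pi$, between $m$ counts and model (5) with $m$ in place of $n$. Their errors tend to zero.

**Globalization.** Call a *pilot* an estimator $\pi$ with values in a finite $\ell^{-\beta}$-net of $\mathcal W$, such that $\|\pi-f\|=O_{\mathbb P}(\ell^{-\beta})$ uniformly on $\mathcal W$.

Half of the counts provide a pilot: take the net point nearest to $\tilde g_\ell$ with $d\ge\beta$, and use (6), (7) and (18). Model (5) also provides one, by Fourier truncation at order $\ell$. Indeed, its multipliers $1-\omega^2/(2T)$ tend to $1$ on the retained frequencies $\omega$.

Use the first half of the counts as a pilot to exchange the second half with a white noise. Then use this white noise as a pilot to exchange the first half. Each exchange is an asymptotic equivalence, as seen by letting $n\to\infty$ and then $K\to\infty$. By sufficiency, the two independent white noises together are equivalent to (5). $\square$

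### 5.8. Proof of Theorem 3.1.

The distance is nonincreasing in $T$, so it suffices to treat $0<\tau<\infty$. By Proposition 3.1 and Nussbaum's theorem, we must find the least error in converting (5) into the same model with drift $v$.

Keep $\ell$ as above. Define $\Omega\asymp\ell$ and, for a frequency $\omega\ge0$, the numbers $\varepsilon$ and $b$ by
$$\Omega^{2\beta+1}=\frac{\pi nR(\beta+3)(2\beta+1)}{2D(\beta-2)},\qquad\varepsilon=\frac{\omega^2}{2T},\qquad b=\big(1-(\omega/\Omega)^{\beta-2}\big)_+.$$
Direct integration gives
$$\frac D\pi\int_0^\Omega\omega^{2\beta}\frac{2b}{1-b}\,d\omega=nR,\qquad
\frac{nR\,\Omega^{4-2\beta}}{4T^2}+\frac{2D}\pi\int_0^\Omega\varepsilon^2b^2\,d\omega=\frac{2D}\pi\int_0^\Omega\varepsilon^2b\,d\omega\to\frac{\sigma^2}{\tau^2}.\tag{11}$$

**Upper bound.** Use the real Fourier basis of $[x_0,x_1]$, with frequencies $\omega_q$. Let $\theta_q$ be $\sqrt n$ times the coefficients of $v$, so that $\sum\omega_q^{2\beta}\theta_q^2\le nR$. We observe
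$$X_q=(1-\varepsilon_q)\theta_q+\xi_q,\tag{12}$$
with independent standard Gaussian $\xi_q$, and must simulate the law of $(\theta_q+\xi_q)$.

Output $(1+\eta_q)X_q$, where $\eta_q=b_q\varepsilon_q/(1-\varepsilon_q)$ for $\omega_q\le\Omega$ and $\eta_q=0$ otherwise. Its mean is $\theta_q+\mu_q$, with $\mu_q=-\varepsilon_q(1-b_q)\theta_q$. We have $\max\eta_q\to0$ and $\sum\mu_q^2\le nR\,\Omega^{4-2\beta}/(4T^2)$. By (11),
$$s^2:=\sum_q(\mu_q^2+2\eta_q^2)\le\sigma^2/\tau^2+o(1).$$
Under the target law, the log-likelihood ratio $\log\Lambda$ of the output law is
$$\sum_q\big(\mu_q\xi_q+\eta_q(\xi_q^2-1)\big)-s^2/2+o_{\mathbb P}(1).$$
Along any sequence of parameters for which $s\to s_0$, it converges in law to $\mathcal N(-s_0^2/2,s_0^2)$. Hence the total variation distance $\mathbb E(1-\Lambda)_+$ is $2\Phi(s/2)-1+o(1)$, uniformly on $\mathcal W$. This proves the upper bound.

**Lower bound: the prior.** We use local cosines (Coifman and Meyer (1991)). Fix a small $\alpha>0$, and let $I=[x_0+\alpha,x_1-\alpha]$. Choose a smooth $\chi$ supported in $[x_0,x_1]$ and equal to $1$ on $[x_0+2\alpha,x_1-2\alpha]$, with $\chi^2(z+y)+\chi^2(z-y)=1$ for $|y|\le\alpha$ at both endpoints $z$ of $I$.

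Let $(e_q)$ be the cosine basis of $I$, with frequencies $\omega_q=\pi q/|I|$. If a function $h$ is even about both endpoints, then $\int\chi^2h=\int_Ih$. In particular, the $\chi e_q$ are orthonormal.

Keep the indices with $\alpha\le\omega_q/\Omega\le1-\alpha$. There are $\asymp\ell$ of them. For each, $\varepsilon_q\asymp\ell^{-1/2}$ and $a_q:=2b_q/(1-b_q)\asymp1$. Draw independent $\theta_q\sim\mathcal N(0,a_q)$ and set $v_\theta=n^{-1/2}\sum\theta_q\chi e_q$. Leibniz's rule and (11) give
$$\|v_\theta^{(\beta)}\|^2=n^{-1}\sum\omega_q^{2\beta}\theta_q^2+o_{\mathbb P}(1)\to R_\alpha<R\quad\text{in probability},$$
$$\Big\|\sqrt n\Big(v_\theta+\frac{v_\theta''}{2T}\Big)-\sum(1-\varepsilon_q)\theta_q\chi e_q\Big\|=O_{\mathbb P}(\ell^{3/2}/T)=o_{\mathbb P}(1).$$
Also, $\|v_\theta\|_\infty=o_{\mathbb P}(1)$.

The constraint $\int p=1$ reads $\langle\sqrt{p_0},v\rangle+\|v\|^2/4=0$. For $v_\theta$, both terms are $o_{\mathbb P}(n^{-1/2})$, the first by Bessel's inequality. The constraint is therefore met by adding an $o_{\mathbb P}(n^{-1/2})$ multiple of a fixed smooth nonnegative bump supported in $[x_0,x_1]$.

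The resulting law belongs to $\mathcal W$ with probability tending to one. Up to $o(1)$ in total variation, the two experiments reduce to (12) and to the observation of $\theta+\xi$. All other white noise coordinates are independent of $\theta$.

**Lower bound: the test.** With $t_q=2\varepsilon_q/(a_q+2)$, define
$$\mathcal S(\theta,y)=\sum_qt_q\Big\{\theta_q(y_q-\theta_q)-\frac{a_q}2\big[(y_q-\theta_q)^2-1\big]\Big\}.$$
We have
$$\sum t_q^2(a_q+a_q^2/2)=\sum t_q\varepsilon_qa_q=2\sum\varepsilon_q^2b_q\to s_\alpha^2,$$
and $s_\alpha\to\sigma/\tau$ as $\alpha\to0$, by (11). By Lyapunov's theorem, $\mathcal S(\theta,\theta+\xi)$ converges in law to $\mathcal N(0,s_\alpha^2)$. We claim that, uniformly over all $Y^*$ simulated from (12),
$$\mathcal S(\theta,Y^*)\le\mathcal S(\theta,\theta+\xi)-s_\alpha^2+o_{\mathbb P}(1).\tag{13}$$

Let $\bar\theta_q=\mathbb E(\theta_q\mid X_q)$, $y_q^0=(1+a_q)\bar\theta_q/a_q$ and $z_q=Y_q^*-y_q^0$. Then
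$$\mathcal S(\theta,Y^*)-\mathcal S(\theta,y^0)=\sum t_q(1+a_q)(\theta_q-\bar\theta_q)z_q-\mathcal Q,\qquad\mathcal Q=\frac12\sum t_qa_qz_q^2.$$
Given $(X,Y^*)$, the first sum is centered with variance $\lesssim\ell^{-1/2}\mathcal Q$. The difference exceeds a fixed $r>0$ with conditional probability $\lesssim\ell^{-1/2}\mathcal Q/(r+\mathcal Q)^2\le\ell^{-1/2}/r$.

Next, $y_q^0=\lambda_qX_q$ with $\lambda_q=1+O(\varepsilon_q)$. Put
$$h_q=y_q^0-\theta_q-\xi_q=(\lambda_q-1)(\theta_q+\xi_q)-\lambda_q\varepsilon_q\theta_q.$$
Then
$$\mathcal S(\theta,y^0)-\mathcal S(\theta,\theta+\xi)=\sum t_q\big\{(\theta_q-a_q\xi_q)h_q-a_qh_q^2/2\big\}.$$
The variables $\theta_q-a_q\xi_q$ and $\theta_q+\xi_q$ are uncorrelated. This sum therefore has mean $-\sum t_q\varepsilon_qa_q+O(\ell^{-1/2})$, and its variance is $O(\ell^{-1})$. This proves (13).

Consider the event $\{\mathcal S(\theta,y)>-s_\alpha^2/2\}$. Under the target law, its probability tends to $\Phi(s_\alpha/2)$. For any simulation, its probability is at most $\Phi(-s_\alpha/2)+o(1)$. Hence $\liminf\Delta_{n,T}(\mathcal W)\ge2\Phi(s_\alpha/2)-1$. Let $\alpha\to0$. $\square$

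## 6. APPENDIX

**Products.** Pinsker's inequality and the bound of the Kullback divergence by $\chi^2(\mu,\nu)=\int(d\mu/d\nu-1)^2d\nu$ give
$$d_{TV}(\mu^{\otimes n},\nu^{\otimes n})\le\sqrt{n\chi^2(\mu,\nu)/2}.\tag{14}$$
Conversely (see Kontorovich (2024)), with $\delta=d_{TV}(\mu,\nu)$,
$$d_{TV}(\mu^{\otimes n},\nu^{\otimes n})\gtrsim1\wedge\sqrt n\,\delta.\tag{15}$$
To see this, take $E$ with $\mu(E)-\nu(E)=\delta$. Convert each observation into a sign with conditional mean $\mathbf 1_E-(\mu(E)+\nu(E))/2$. The sign is positive with probability $x=1/2\pm\delta/4$. For $2j+1\in\{n-1,n\}$, the probability of a positive majority among $2j+1$ signs has derivative $(2j+1)\binom{2j}j(x(1-x))^j$. This is $\gtrsim\sqrt n$ when $|x-1/2|\le1/(4\sqrt n)$.

**Maximal function.** Let $h^\star(u)=\sup_{v\ne u}(v-u)^{-1}\int_u^v|h|$. The Hardy–Littlewood inequality and Taylor's formula give
$$\|h^\star\|\lesssim\|h\|,\qquad\Big|w(v)-\sum_{i<j}\frac{w^{(i)}(u)}{i!}(v-u)^i\Big|\le|v-u|^j\,(w^{(j)})^\star(u).\tag{16}$$

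**Splines** (Schumaker (2007)). The space $S_\ell$ has dimension $\ell+d$, and
$$\|s\|_\infty\lesssim\sqrt\ell\,\|s\|,\qquad\|s\|_{(2)}\lesssim\ell^2\|s\|\qquad(s\in S_\ell).\tag{17}$$
For $g$ in a Hölder or Sobolev ball of order $\beta\in(2,d]$, there is $g_\ell\in S_\ell$ with
$$\ell^2\|g-g_\ell\|+\|g-g_\ell\|_{(2)}\lesssim\ell^{2-\beta}.\tag{18}$$
The constants depend only on $d$ and the radius.

**Lorden's inequality** (1970). For a random walk with nonnegative i.i.d. steps $\xi$ of positive mean, the expected overshoot of any nonnegative level is at most $\mathbb E\xi^2/\mathbb E\xi$.

**Nussbaum's theorem** (1996). Consider the densities on $[0,1]$ that lie in a fixed Hölder ball of exponent greater than $1/2$ and are uniformly bounded away from zero. On this class, the Le Cam distance between an $n$-sample from $g$ and $dY=2\sqrt g\,du+n^{-1/2}dW$ tends to zero.
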